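# A Short Proof of the BIC Approximation to Generalized Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the central theorem of Hong and Preston (2005), the Laplace approximation that links generalized Bayes factors to the BIC. As in that theorem, the objective function may be discontinuous and the model misspecified. The objective function must be well separated at an interior parameter value and locally quadratic there, with nonsingular curvature and a small two-sided remainder. The prior density must be continuous at that value. A single quadratic bound determines both the maximum of the objective function and the integral of its exponential. The proof uses no large sample theory for either the extremum estimator or the posterior distribution.

*JEL Classification:* C11; C14; C52

*Keywords: Bayes factor, BIC, Laplace approximation, Nonsmooth objective function*

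## 1 Introduction

Empirical work often requires a choice among models that are all approximations. A classical econometrician compares maximized objective functions, less a penalty for dimension. A Bayesian compares integrals of the exponentiated objective functions against prior densities. Theorem 1 of Hong and Preston (2005) connects the two practices for a large class of estimation methods: the integral carries an implicit penalty of $\frac12\log T$ per parameter, as in the BIC of Schwarz (1978). This explains why posterior odds can fail to select the more parsimonious of two nonnested models that fit equally well. See also Hong and Preston (2012).

The original proof draws on two substantial results. The integral is evaluated by citing Chernozhukov and Hong (2003), whose argument treats three regions of the parameter space separately. The maximum is evaluated by citing the asymptotic linear representation of the extremum estimator (Pakes and Pollard (1989), Newey and McFadden (1994)). That representation is itself reached in three stages: consistency, the $\sqrt T$ rate, and linearization.

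This paper proves the theorem at full strength without either result. The key is to measure the approximation error from the vertex of the approximating quadratic. On a slowly shrinking ball, the recentered objective function then lies between two *nonrandom* paraboloids, and outside the ball it is negligible. Maximizing these bounds gives the maximum, and integrating their exponentials gives the integral. The analytical tools are the Cauchy–Schwarz inequality, monotone convergence and the Gaussian integral.

The individual devices are well known. Bounding an integrand by Gaussian kernels with perturbed curvature is the textbook form of Laplace's method (de Bruijn (1958, Chapter 4)). Centering at the vertex goes back to Le Cam (see Le Cam and Yang (2000)) and is used by Andrews (1999) and Chernozhukov and Hong (2003). The closest method is the quadratic bracketing of Spokoiny (2012, 2013), which also treats both maxima and posteriors. The contribution here is an arrangement of these devices in which neither the estimator nor the posterior has to be confined first to a neighborhood of radius $O(T^{-1/2})$.

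Section 2 states the theorem and compares its proof with earlier ones. Section 3 derives the consequences for model selection, Section 4 gives two examples, and Section 5 offers closing remarks. Complete proofs are in the appendices.

## 2 Generalized Bayes Factors

Let $\hat Q(\beta)$ be an objective function computed from $T$ observations, with $\beta\in\mathcal B\subset\mathbb R^d$ and $d=\dim(\beta)$. The estimator $\hat\beta\in\mathcal B$ is any approximate maximizer:

$$\hat Q(\hat\beta)\ \ge\ \sup_{\beta\in\mathcal B}\hat Q(\beta)-o_p(1). \tag{2.1}$$

Given a prior probability density $\pi(\beta)$ on $\mathcal B$, the generalized Bayes factor is $\int_{\mathcal B}e^{\hat Q(\beta)}\pi(\beta)\,d\beta$. The symbol $\pi$ without an argument denotes the usual constant.

The function $\hat Q$ is jointly measurable in the data and the parameter. A statement holds "with probability approaching one" (w.p.a.1) if the outer probability of its failure tends to zero.

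### 2.1 Large Sample Properties

**ASSUMPTION 1** *The set $\mathcal B$ is compact and convex, and $\beta_0$ is one of its interior points.*

**ASSUMPTION 2** *To each $\delta>0$ there corresponds an $\epsilon>0$ for which, w.p.a.1,*

$$\sup_{|\beta-\beta_0|\ge\delta}\ \frac1T\left(\hat Q(\beta)-\hat Q(\beta_0)\right)\le-\epsilon .$$

**ASSUMPTION 3** *The objective function has an expansion*

$$\hat Q(\beta)-\hat Q(\beta_0)=(\beta-\beta_0)'\Delta_T-\frac12(\beta-\beta_0)'(TJ_T)(\beta-\beta_0)+R_T(\beta).$$

*Here $J_T\xrightarrow{p}-\mathcal A_\beta$, a nonrandom symmetric positive definite matrix, and $\Omega_T^{-1/2}\Delta_T/\sqrt T\xrightarrow{d}N(0,I)$ with $\Omega_T=O(1)$. For every sequence $\delta_T\to0$,*

$$\sup_{|\beta-\beta_0|\le\delta_T}\frac{|R_T(\beta)|}{1+T|\beta-\beta_0|^2}=o_p(1).$$

**Remark:** These are the assumptions of Hong and Preston (2005), who identify them with the conditions of Chernozhukov and Hong (2003). Three of the latter conditions are left implicit in the 2005 statement and are written out here.

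- The matrix $-\mathcal A_\beta$ is positive definite, so that the limiting Gaussian integral is finite.
- The remainder is bounded in absolute value. Section 4.2 shows that a one-sided bound would make the theorem false.
- The prior density is continuous, which is required below only at $\beta_0$. Some such condition is necessary, since changing $\pi(\beta_0)$ alone changes the claimed limit but not the integral.

Condition (2.1) is weaker than the $o_p(T^{-1/2})$ optimization tolerance in the original proof.

**THEOREM 1** (Hong and Preston (2005)) *Let Assumptions 1–3 and (2.1) hold, and let the prior density be continuous at $\beta_0$. Then*

$$T^{d/2}\int_{\mathcal B}e^{\hat Q(\beta)-\hat Q(\hat\beta)}\pi(\beta)\,d\beta\ \xrightarrow{p}\ \pi(\beta_0)\,(2\pi)^{d/2}\det(-\mathcal A_\beta)^{-1/2}.$$

*In addition, $\hat Q(\hat\beta)-\hat Q(\beta_0)=O_p(1)$.*

Appendix A contains the proof, whose idea is as follows. Completing the square produces a random height $m$ and a standardized coordinate $u$ such that

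$$\hat Q(\beta)-m=-\tfrac12|u|^2+R_T(\beta).$$

The vertex $u=0$ is within $O_p(T^{-1/2})$ of $\beta_0$. The weight $1+T|\beta-\beta_0|^2$ in Assumption 3 can therefore be replaced by $1+|u|^2$. For any small $\epsilon$, this gives w.p.a.1

$$-\epsilon-\left(\tfrac12+\epsilon\right)|u|^2\ \le\ \hat Q(\beta)-m\ \le\ \epsilon-\left(\tfrac12-\epsilon\right)|u|^2$$

on a ball whose complement is controlled by Assumption 2. Both bounds have maximum close to zero, and both of their exponentials have integral close to $(2\pi)^{d/2}$. The height $m$ cancels when the integral of $e^{\hat Q}$ is divided by its maximum.

The proof does not use compactness or convexity of $\mathcal B$. It uses asymptotic normality of $\Delta_T$ only through $\Delta_T=O_p(\sqrt T)$. The prior density may vanish at $\beta_0$ and may be unbounded elsewhere.

### 2.2 Related Literature

Chernozhukov and Hong (2003) separate the parameter values within $M/\sqrt T$ of the center, those between $M/\sqrt T$ and $\delta$, and the rest. Appendix A covers the first two regions with one inequality. The same inequality replaces the three stages in the analysis of $\hat\beta$, because Theorem 1 depends on the estimator only through the value $\hat Q(\hat\beta)$.

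Spokoiny (2013) brackets the objective function on a local ellipsoid. Separate large deviation bounds, proved under exponential moment conditions, then place the estimator and the posterior mass in that ellipsoid. This yields finite sample error bounds, which are not sought here. For the limit in Theorem 1, those localization steps can be omitted.

Other derivations start from different hypotheses. Miller (2021, Theorem 4) gives a concise dominated convergence proof, but assumes a remainder bounded by the cube of the distance to the centering point. This excludes step functions such as the one in Section 4.1. Eguchi and Masuda (2016, Theorem 3.7) assume three continuous derivatives, consistency of the estimator and negligibility of the tail integral. Bhattacharya and Pati (2020) integrate Gaussian bounds, but assume posterior concentration and leave a gap of order $d$ between their bounds on the log integral.

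## 3 Model Selection Criteria and Posterior Odds

The conclusions of Hong and Preston (2005) about penalties follow quickly from Theorem 1. The underlying distinction between nested and nonnested comparisons is due to Vuong (1989). Related conditions on penalties appear in Sin and White (1996).

Call the preceding model $f$. Let a second model $g$ have objective function $\hat L(\alpha)$ and prior density $\gamma(\alpha)$, with corresponding $\alpha_0$, $\hat\alpha$ and $\mathcal A_\alpha$. Let $k$ be the penalized dimension of $f$ minus that of $g$, and let $C_T\ge0$ be nonrandom. Define

$$S_T=\hat Q(\hat\beta)-\hat L(\hat\alpha)-kC_T,\qquad D_T=\hat Q(\beta_0)-\hat L(\alpha_0).$$

The criterion selects $f$ if $S_T>0$ and $g$ otherwise. With prior model probabilities $P_Q,P_L>0$, the posterior odds are

$$OR=\frac{P_Q\int e^{\hat Q(\beta)}\pi(\beta)\,d\beta}{P_L\int e^{\hat L(\alpha)}\gamma(\alpha)\,d\alpha}.$$

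**COROLLARY 1** *Let both models satisfy the hypotheses of Theorem 1.*

1. *(Unequal fit.) If $D_T/T\xrightarrow{p}\mu\ne0$ and $C_T=o(T)$, then $S_T$ has the sign of $\mu$ w.p.a.1.*
2. *(Equal fit, nested case.) If $D_T=O_p(1)$, $k\neq0$ and $C_T\to\infty$, then the model of smaller dimension is selected w.p.a.1.*
3. *(Equal fit, nonnested case.) If $D_T/\sqrt T\xrightarrow{d}N(0,\sigma^2)$ with $\sigma>0$, and $k\ne0$, then the model of smaller dimension is selected w.p.a.1 if and only if $C_T/\sqrt T\to\infty$.*
4. *(Posterior odds.) If $\pi(\beta_0)>0$ and $\gamma(\alpha_0)>0$, then for a constant $c$,*
$$\log OR=\hat Q(\hat\beta)-\hat L(\hat\alpha)-\tfrac12\left(\dim(\beta)-\dim(\alpha)\right)\log T+c+o_p(1).$$
*If also $D_T$ is as in part 3, then $P(OR>1)\to\frac12$.*

## 4 Examples

In both examples $\mathcal B=[-1,1]$, $\beta_0=0$, and the prior is uniform. The data are i.i.d. with mean zero, variance one and sample mean $\bar y$. Put $\Delta_T=T\bar y$ and $\Omega_T=1$.

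### 4.1 A discontinuous GMM objective

Consider a moment condition that is evaluated on a grid:

$$\hat Q(\beta)=-\frac T2\left(\bar y-\frac{\lfloor T\beta\rfloor}{T}\right)^2 .$$

Since $\hat Q(\beta)/T\xrightarrow{p}-\beta^2/2$ uniformly, Assumption 2 holds. Write $Z=\sqrt T\bar y$, $h=\sqrt T\beta$ and $r=h-\lfloor T\beta\rfloor/\sqrt T\in[0,T^{-1/2})$. With $J_T=1$,

$$|R_T(\beta)|=\left|r(h-Z)-\tfrac12r^2\right|\le T^{-1/2}(1+|Z|)(1+h^2).$$

Hence Assumption 3 holds and Theorem 1 applies. The objective function is constant immediately to the right of every interior point. It therefore has no expansion with nonzero curvature and a cubic remainder.

### 4.2 A one-sided remainder

Let $\hat Q(\beta)=T\bar y\beta-T\beta^2$. The choice $J_T=2$ gives $R_T=0$, so the limit in Theorem 1 is $\pi(0)\sqrt{\pi}$. The choice $J_T=1$ gives $R_T(\beta)=-T\beta^2/2\le0$. This would satisfy Assumption 3 without the absolute value, and would produce the false limit $\pi(0)\sqrt{2\pi}$.

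## 5 Conclusion

Under Assumptions 1–3 and continuity of the prior at $\beta_0$, the Laplace approximation to a generalized Bayes factor follows from one quadratic bound. Once that bound is centered at its vertex, it controls the maximum and the integral together. The relation between posterior odds and the BIC can thus be established before any limit theory for the estimator or the posterior.

## A Proof of Theorem 1

**Step 1: Choose the ball.** Let $p_T(\delta)$ be the outer probability that $\hat Q(\beta)>\hat Q(\beta_0)-\sqrt T$ for some $\beta\in\mathcal B$ with $|\beta-\beta_0|\ge\delta$. It is nonincreasing in $\delta$, and by Assumption 2 it tends to zero for each $\delta>0$. Hence

$$\delta_T=T^{-1/4}+\inf\{\delta>0:\ p_T(\delta)\le\delta\}$$

satisfies $p_T(\delta_T)\le\delta_T\to0$. Let $U_T=\{\beta:|\beta-\beta_0|\le\delta_T\}$. By Assumption 1, $U_T\subset\mathcal B$ for large $T$.

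**Step 2: Complete the square.** Only the symmetric part of $J_T$ enters Assumption 3, so take $J_T$ symmetric. It is positive definite w.p.a.1. On that event define

$$z=(TJ_T)^{-1/2}\Delta_T,\qquad u=u(\beta)=(TJ_T)^{1/2}(\beta-\beta_0)-z,\qquad m=\hat Q(\beta_0)+\tfrac12|z|^2 .$$

Then $z=O_p(1)$, and the expansion in Assumption 3 reads $\hat Q(\beta)-m=-\frac12|u|^2+R_T(\beta)$.

Now $\sqrt T(\beta-\beta_0)=J_T^{-1/2}(u+z)$, and $|u+z|^2\le(1+|z|^2)(1+|u|^2)$ by the Cauchy–Schwarz inequality. So for all $\beta\in\mathbb R^d$,

$$1+T|\beta-\beta_0|^2\le K_T\,(1+|u|^2),\qquad K_T=1+\|J_T^{-1}\|\,(1+|z|^2)=O_p(1). \tag{A.1}$$

Fix $0<\epsilon<\frac12$. The following three statements hold w.p.a.1:

$$\left|\hat Q(\beta)-m+\tfrac12|u|^2\right|\le\epsilon\,(1+|u|^2)\quad\text{for all }\beta\in U_T, \tag{A.2}$$

$$\hat Q(\beta)-m\le-\sqrt T\quad\text{for all }\beta\in\mathcal B\setminus U_T, \tag{A.3}$$

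$$\{\beta\in\mathbb R^d:\ |u|\le1/\epsilon\}\subset U_T. \tag{A.4}$$

Statement (A.2) follows from (A.1) and Assumption 3, since $K_T\,o_p(1)=o_p(1)$. Statement (A.3) follows from Step 1, since $m\ge\hat Q(\beta_0)$. Statement (A.4) follows from (A.1), since $K_T(1+\epsilon^{-2})\le\sqrt T\le T\delta_T^2$ w.p.a.1.

**Step 3: Maximize and integrate.** By (A.2) and (A.3), $\hat Q-m\le\epsilon$ on all of $\mathcal B$. By (A.4) and (A.2), $\hat Q-m\ge-\epsilon$ at the point where $u=0$. Since $\epsilon$ is arbitrary, (2.1) gives

$$\hat Q(\hat\beta)=m+o_p(1). \tag{A.5}$$

In particular, $\hat Q(\hat\beta)-\hat Q(\beta_0)=\frac12|z|^2+o_p(1)=O_p(1)$.

Next let $I_T=\det(TJ_T)^{1/2}\int_{\mathcal B}e^{\hat Q(\beta)-m}\pi(\beta)\,d\beta$. Since $du=\det(TJ_T)^{1/2}d\beta$ and the prior has mass one, (A.2)–(A.4) give w.p.a.1

$$a_\epsilon\inf_{U_T}\pi(\beta)\ \le\ I_T\ \le\ b_\epsilon\sup_{U_T}\pi(\beta)+\det(TJ_T)^{1/2}e^{-\sqrt T},$$

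with the nonrandom constants

$$a_\epsilon=\int_{|u|\le1/\epsilon}e^{-\epsilon-(\frac12+\epsilon)|u|^2}du,\qquad b_\epsilon=\int_{\mathbb R^d}e^{\epsilon-(\frac12-\epsilon)|u|^2}du=e^{\epsilon}\left(\frac{2\pi}{1-2\epsilon}\right)^{d/2}.$$

As $T\to\infty$, the infimum and supremum tend to $\pi(\beta_0)$ by continuity, and $\det(TJ_T)^{1/2}e^{-\sqrt T}=o_p(1)$. As $\epsilon\downarrow0$, both $a_\epsilon$ and $b_\epsilon$ tend to $(2\pi)^{d/2}$, the former by monotone convergence. Thus $I_T\xrightarrow{p}\pi(\beta_0)(2\pi)^{d/2}$. Together with (A.5), this yields

$$T^{d/2}\int_{\mathcal B}e^{\hat Q(\beta)-\hat Q(\hat\beta)}\pi(\beta)\,d\beta=\frac{e^{m-\hat Q(\hat\beta)}\,I_T}{\det(J_T)^{1/2}}\ \xrightarrow{p}\ \pi(\beta_0)(2\pi)^{d/2}\det(-\mathcal A_\beta)^{-1/2}.\qquad\blacksquare$$

**Remark:** The linear representation of $\hat\beta$, an input to the original proof, is a byproduct of this one. By (A.5) and (A.3), w.p.a.1 $\hat Q(\hat\beta)-m\ge-\epsilon$ and $\hat\beta\in U_T$. Then (A.2) gives $(\frac12-\epsilon)|u(\hat\beta)|^2\le2\epsilon$. Hence $u(\hat\beta)=o_p(1)$, so that $\sqrt T(\hat\beta-\beta_0)=J_T^{-1}\Delta_T/\sqrt T+o_p(1)$.

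## B Proof of Corollary 1

The second assertion of Theorem 1, applied to both models, gives

$$\hat Q(\hat\beta)-\hat L(\hat\alpha)=D_T+O_p(1). \tag{B.1}$$

Therefore $S_T/T\xrightarrow{p}\mu$ in part 1 and $S_T/C_T\xrightarrow{p}-k$ in part 2, which proves both claims.

In part 3, (B.1) shows that $(\hat Q(\hat\beta)-\hat L(\hat\alpha))/\sqrt T\xrightarrow{d}N(0,\sigma^2)$. Distribution functions that converge to a continuous distribution function do so uniformly. With $\Phi$ the standard normal distribution function, it follows that

$$P(S_T>0)=\Phi\left(-\frac{kC_T}{\sigma\sqrt T}\right)+o(1).$$

This tends to $0$ when $k>0$, or to $1$ when $k<0$, if and only if $C_T/\sqrt T\to\infty$.

For part 4, take logarithms in Theorem 1 for each model and subtract. This gives the stated expansion with

$$c=\log\frac{P_Q\,\pi(\beta_0)}{P_L\,\gamma(\alpha_0)}+\frac{\dim(\beta)-\dim(\alpha)}2\log(2\pi)-\frac12\log\frac{\det(-\mathcal A_\beta)}{\det(-\mathcal A_\alpha)}.$$

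If $D_T$ is as in part 3, then (B.1) gives $T^{-1/2}\log OR\xrightarrow{d}N(0,\sigma^2)$, and so $P(OR>1)\to\frac12$. $\blacksquare$
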